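# On the trade-off between smoothness and entropy production in Langevin–Kramers dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-time transitions of a Langevin–Kramers dynamics in which the whole Hamiltonian is the control. Muratore-Ginanneschi derived the Pontryagin equations for the entropy production and solved them between Gaussian states. We determine by how much these Gaussian extremals can be outperformed in the over-damped regime. The end states are centred Gaussians with independent coordinates, momentum width $\lambda\ll1$, and position widths that all decrease (or, reversing time, all increase). Among protocols whose position flow differs from the extremal one by at most $L$ in its first $r$ derivatives, the best saving of entropy production has exact order $\min(L^2\lambda^{2r},\lambda^2)$.

For one degree of freedom, and under a moment condition, we also show that the non-linear, non-local extremal equations reduce to the linear wave equation. It follows that such an extremal is a local minimum only if it attains the optimal transport bound. Resonances of the wave equation yield non-Gaussian end states joined by uncountably many inequivalent extremals.

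## 1. Introduction

Steering a small system between assigned states in finite time produces entropy, in amounts that experiments on colloidal particles can resolve [1]. When inertia is negligible, the least entropy production is given by a problem of optimal mass transport [2, 3].

Muratore-Ginanneschi [4] posed the same question for Langevin–Kramers dynamics, with an arbitrary smooth Hamiltonian as control. He bounded the entropy production from below by the transport cost between the position marginals. He then derived extremal equations, solved them for Gaussian states, and analysed their over-damped limit. Because the cost is not coercive, he described the extremals as the outcome of a trade-off with the smoothness of the controls. He regarded them as minima, at least local ones, but gave no sufficient condition for minimality.

The transport bound has since been rederived and extended [5, 6]. Later work on optimal protocols has mostly restricted the control to a mechanical potential. It uses regularized costs and multiscale expansions [7, 8, 9], or optimizes within Gaussian statistics [10]. To our knowledge, the extremals of [4] have not been compared with general non-Gaussian protocols in the literature. We make this comparison and find the exact order of the trade-off in the over-damped regime.

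Section 2 recasts the dynamics as a circulation law for trajectories. In section 3 we find that, *for one degree of freedom and under a moment condition, the extremal equations reduce to the linear wave equation*. Section 4 bounds the entropy production of a competitor to a Gaussian extremal, with no assumption that the two are close. Section 5 constructs competitors with exactly the same end states. For one degree of freedom and under the same moment condition, they show that *an extremal which misses the transport bound is not a local minimum*.

Section 6 contains the main result. For Gaussian compressions with independent coordinates and small momentum width $\lambda$, *protocols whose position flow has $r$ bounded derivatives can improve on the extremal by order $\lambda^{2r}$, and by no more*. Section 7 gives the example of non-uniqueness, and section 8 lists what remains open.

Several ideas are borrowed. The circulation law has the form of the area constraint in the Heisenberg group [11]. Proving minimality with a multiplier and a Poincaré inequality in time follows Brenier's argument for ideal fluids [12]. Our oscillating perturbation is a version of Nash's spirals [13]. The closest precedent for the failure of local minimality is Bruveris's theorem on the $L^2$ energy of diffeomorphisms of the line [14], which followed work of Michor and Mumford [15].

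## 2. From densities to trajectories

We set the temperature and the relaxation time to one. The dynamics of [4] on $\mathbb R^{2d}$ is

$$dq_t=\partial_pH\,dt,\qquad dp_t=-(\partial_qH+\partial_pH)\,dt+\sqrt2\,dW_t,\qquad 0\le t\le T .$$

Let $m$ be the probability density and $A=H+\ln m$. The Fokker–Planck equation and the entropy production take the form [4, sections 3 and 6]

$$\partial_tm+\operatorname{div}(ma)=0,\qquad a=(\partial_pA,\,-\partial_qA-\partial_pA),\qquad \mathcal E=\int_0^T\!dt\int m\,|\partial_pA|^2. \tag{1}$$

A *protocol* is a smooth solution $(m,A)$ of (1) with $m>0$ and $\mathcal E<\infty$, such that $a$ generates a flow of diffeomorphisms on $[0,T]$. Its Hamiltonian is $H=A-\ln m$.

We write the trajectories of $a$ as $(q,p)(z,t)$. The label $z\in\mathbb R^{2d}$ carries a fixed smooth positive probability measure $\mu$, whose image at time $t$ has density $m$. A dot denotes the time derivative at fixed label, and $\mathrm d$ the exterior derivative in the label. The scalar product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. By the Cauchy–Schwarz inequality,

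$$\mathcal E=\int_0^T\|\dot q\|^2dt\ \ge\ \frac{\mathcal W^2}{T}, \tag{2}$$

where $\mathcal W$ is the quadratic Wasserstein distance between the initial and final position marginals. This is the transport bound of [4, section 5].

**Proposition 2.1.** *A smooth family of diffeomorphisms $(q,p)(\cdot,t)$ with $\int\|\dot q\|^2dt<\infty$ is the flow of a protocol if and only if*

$$\partial_t(p\cdot \mathrm dq)+\dot q\cdot \mathrm dq\quad\text{is exact}. \tag{3}$$

*For $d=1$ and $\omega=\mathrm dq\wedge \mathrm dp$, this condition reads $\dot\omega=\mathrm d\dot q\wedge \mathrm dq$.*

*Proof.* The velocity has the form (1) precisely when $\dot q\cdot \mathrm dp-(\dot p+\dot q)\cdot \mathrm dq=\mathrm dA$. The left side equals $\mathrm d(p\cdot\dot q)$ minus the form in (3). Taking the exterior derivative of (3) gives the last assertion. ∎

Two operations preserve (3) and $\mathcal E$. One is the reversal $t\mapsto T-t$. The other is the *gauge transformation* $p\mapsto p+\partial_qF(q,t)$, which explains the continuous families of extremals found in [4]. For $d=1$ the position flow can be perturbed freely, and the momentum then recovered.

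**Proposition 2.2.** *Let $d=1$ and let $(q,p)$ be the flow of a protocol. Let $\xi(z,t)$ be smooth with compact support, and put*

$$q'=q+\xi,\qquad \omega'=\omega|_{t=0}+\int_0^t\mathrm d\dot q'\wedge \mathrm dq'\,dt' .$$

*Suppose that $\mathrm dq'\wedge \mathrm dp$ and $\omega'$ are everywhere positive multiples of $\omega$. Then there is a protocol with flow $(q',p')$ and $\mathrm dq'\wedge \mathrm dp'=\omega'$. At any time when $\xi\equiv0$ and $\omega'\equiv\omega$, we have $p'\equiv p$.*

*Proof.* The map $(q',p)$ is a proper local diffeomorphism of the plane, hence a diffeomorphism. Write $\omega'=(1+\ell)\,\mathrm dq'\wedge \mathrm dp$, where $\ell(q',p,t)>-1$ has compact support, and set

$$p'=p+\int_{-\infty}^p\ell(q',\tilde p,t)\,d\tilde p. \tag{4}$$

At fixed $q'$, this is an increasing diffeomorphism of the line. Proposition 2.1 now applies. ∎

Outside a compact set, the new flow differs from the old one only by a shift of the momentum in a vertical half-strip. When we perturb a Gaussian protocol, the new density therefore has Gaussian tails and the new drift grows at most linearly. The new Hamiltonian is thus admissible in the sense of [4].

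## 3. The extremal equations as a wave equation

A protocol is an *extremal* if there is a smooth function $V$ such that

$$\partial_tV+a\cdot\nabla V+|\partial_pA|^2=0,\qquad \operatorname{div}(mb)=0,\qquad b=(-\partial_pV,\ 2\partial_pA+\partial_qV-\partial_pV). \tag{5}$$

Together with (1), these are the equations of [4, section 6.1], with the non-local one written in divergence form. We call an extremal *regular* if every space-time derivative of positive order of $A$, $V$ and $\ln m$ has finite moments of all orders under $m$, at each time.

Let $B$ be the pull-back of $b$ to the labels. We regard it as a first-order differential operator, so that $b=(Bq,Bp)$. Then (5) says that $B$ preserves $\mu$, that $\dot V=-|\dot q|^2$, and that

$$\mathrm dV=\nu:=(Bp-Bq-2\dot q)\cdot \mathrm dq-Bq\cdot \mathrm dp. \tag{6}$$

**Proposition 3.1.** *Let $d=1$. Along a regular extremal, $B$ is independent of time and*

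$$\ddot q+B\dot q=0. \tag{7}$$

*Conversely, suppose a protocol obeys (7) for a smooth time-independent field $B$ preserving $\mu$, and $\nu$ is closed at $t=0$. Then the protocol is an extremal.*

*Proof.* We have $\nu=-\iota_B\omega-(Bq+2\dot q)\,\mathrm dq$, where $\iota$ denotes contraction. Proposition 2.1 gives $\iota_B\dot\omega=B\dot q\,\mathrm dq-Bq\,\mathrm d\dot q$. Hence, for any protocol and any $B$,

$$\dot\nu+\mathrm d(\dot q^2)=-\dot Bq\,\mathrm dp+\big[\dot Bp-\dot Bq-2(\ddot q+B\dot q)\big]\mathrm dq. \tag{8}$$

Along an extremal the left side vanishes, so $\dot Bq=0$ and $\dot Bp=2(\ddot q+B\dot q)$. The field $\dot B$ preserves $\mu$ and is vertical in phase space. Therefore $m\,(\ddot q+B\dot q)$ does not depend on $p$. Regularity makes this function integrable over the plane, so it vanishes. This proves (7) and $\dot B=0$.

Conversely, choose $V$ at $t=0$ with $\mathrm dV=\nu$, and extend it by $\dot V=-\dot q^2$. By (8), the identity $\mathrm dV=\nu$ persists. ∎

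For a regular extremal, take the initial coordinates as labels and write $mb=(\partial_p\psi,-\partial_q\psi)$ at $t=0$. The gradient of $\psi$ is integrable together with all its derivatives, and hence bounded. By the Sobolev inequality in the plane, we may fix the additive constant so that $\psi\in L^2(\mathbb R^2)$. As $\psi$ is also Lipschitz,

$$\psi\to0\quad\text{at infinity}. \tag{9}$$

The non-zero level sets of $\psi$ are thus compact, while $B=0$ almost everywhere on $\{\psi=0\}$. So the flow $e^{tB}$ exists for almost every label, and (7) integrates to

$$q(z,t)=q(z,0)+\int_0^t\dot q\big(e^{-t'B}z,0\big)\,dt'. \tag{10}$$

We note three consequences.

1. The fields $\partial_t$ and $\partial_t+B$ commute. On each closed streamline of $B$, equation (7) is the equation of a vibrating string in characteristic coordinates.
2. The initial value problem is solved by quadratures. Equation (10) gives $q$, Proposition 2.1 gives $\omega$, and $\omega$ gives $p$ up to a gauge transformation.
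3. The whole distribution of $\partial_pA=\dot q$ is constant in time. This extends the constancy of the entropy production rate observed in [4] for Gaussian states.

### 3.1. Gaussian extremals

Let $z=(u,v)$ be a standard Gaussian vector and $R=u\partial_v-v\partial_u$. Consider

$$q=x(t)\,(u\cos\kappa t-v\sin\kappa t),\qquad p=s(t)\,(u\sin\kappa t+v\cos\kappa t), \tag{11}$$

where the positive widths $x$ and $s$ satisfy

$$\ddot x=-\kappa^2x,\qquad \frac{d}{dt}(xs)=\kappa x^2. \tag{12}$$

Substitution verifies (3), (6), (7) and $\dot V=-\dot q^2$, with

$$B=-2\kappa R,\qquad V=-\frac{\dot x+\kappa s}{x}\,q^2-\frac{\kappa x}{s}\,p^2,\qquad \mathcal E=\int_0^T(\dot x^2+\kappa^2x^2)\,dt. \tag{13}$$

This is the centred solution of [4, section 7], with $\Omega=2\kappa$, in the gauge where $q$ and $p$ are uncorrelated.

By a *Gaussian extremal* in dimension $d$ we mean a product of such solutions, with parameters $x_i,s_i,\kappa_i$. It obeys (6) and (7) with $B=-2K$, where $K=\sum_i\kappa_iR_i$. We denote its entropy production by $\mathcal E_G$.

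## 4. A global bound for the entropy production

Fix a Gaussian extremal $(q,p)$. A *competitor* is any protocol with the same initial and final densities. We write its flow as $(q+\xi,p+\zeta)$, with $\xi=\zeta=0$ at $t=0$, and its entropy production as $\mathcal E'$.

**Proposition 4.1.** *Suppose that all $\kappa_i<0$. Define*

$$c_i=\frac{s_i(T)}{|\kappa_i|\,x_i(T)},\qquad \gamma_i=dt+c_i\,\delta_T,\qquad \Gamma_i=\frac1{|\kappa_i|}\int_0^T\frac{s_i}{x_i}\,dt ,$$

*where $\gamma_i$ is a measure on $[0,T]$. Every competitor with $\sup_t\|K\xi\|<\infty$ satisfies*

$$\mathcal E'-\mathcal E_G\ \ge\ \sum_{i=1}^d\int\Big[(\Gamma_i^{-1}+\kappa_i^2)\,\|\xi_i\|^2-\|K\xi_i\|^2\Big]\,d\gamma_i. \tag{14}$$

*Proof.* We derive an exact quadratic identity and then estimate it. Balls centred at the origin are invariant under $B$, and $B$ is skew on each of them. All integrations by parts in the label are first done on such balls. The passage to the whole space is allowed because each resulting term is a product of square-integrable functions.

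**First step.** Subtract the laws (3) for the two flows, integrate in time, contract with $B$, and average over $\mu$. Exact forms drop out, leaving

$$\Big[\langle\zeta,Bq\rangle-\langle Bp,\xi\rangle+\langle\zeta,B\xi\rangle\Big]_{t=T}+\int_0^T\Big[\langle\dot\xi,Bq\rangle-\langle B\dot q,\xi\rangle+\langle\dot\xi,B\xi\rangle\Big]dt=0 .$$

Add this to $\mathcal E'-\mathcal E_G=\int(2\langle\dot q,\dot\xi\rangle+\|\dot\xi\|^2)\,dt$. After integration by parts in time, (7) cancels the linear terms under the integral. By (6), the linear terms at $t=T$ are

$$\langle\xi,2\dot q+Bq-Bp\rangle+\langle\zeta,Bq\rangle=-\langle\xi,\partial_qV\rangle-\langle\zeta,\partial_pV\rangle .$$

The final densities agree, so $V(q+\xi,p+\zeta,T)$ and $V(q,p,T)$ have the same mean. Since $V$ is a quadratic form, the last expression equals $\int V(\xi,\zeta,T)\,d\mu$. Thus

$$\mathcal E'-\mathcal E_G=\int_0^T\big(\|\dot\xi-K\xi\|^2-\|K\xi\|^2\big)dt+\Big[-2\langle\zeta,K\xi\rangle+\int V(\xi,\zeta,T)\,d\mu\Big]_{t=T}. \tag{15}$$

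**Second step.** The right side of (15) is a sum over $i$. We treat one term and drop the index. By (13), its boundary part is

$$\frac{\|\zeta\|^2}{c}-2\langle\zeta,K\xi\rangle+\Big(c\kappa^2-\frac{\dot x}{x}\Big)\|\xi\|^2\ \ge\ c\big(\kappa^2\|\xi\|^2-\|K\xi\|^2\big)-\frac{\dot x}{x}\|\xi\|^2 .$$

Put $n(t)=\|\xi(\cdot,t)\|$ and $\eta=n/x$. These functions belong to $H^1(0,T)$ and vanish at $t=0$. Since $\langle\xi,K\xi\rangle=0$, we have $|\dot n|\le\|\dot\xi-K\xi\|$. The first equation in (12) gives

$$\int_0^T\dot n^2dt-\Big[\frac{\dot x}{x}\,n^2\Big]_{t=T}=I+\kappa^2\int_0^Tn^2dt,\qquad I=\int_0^Tx^2\dot\eta^2dt .$$

Our term in (15) is therefore at least $I+\int(\kappa^2\|\xi\|^2-\|K\xi\|^2)\,d\gamma$.

It remains to bound $I$. The Cauchy–Schwarz inequality gives $\eta(t)^2\le I\int_0^tx^{-2}dt'$. The second equation in (12) gives $\int_{[t,T]}x^2d\gamma=x(t)s(t)/|\kappa|$. Hence

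$$\int n^2d\gamma\le I\int_0^T\frac{1}{x(t)^2}\Big(\int_{[t,T]}x^2d\gamma\Big)dt=\Gamma I,$$

and (14) follows. ∎

Take $d=1$, and suppose that $\xi$ contains only angular harmonics $e^{ik\theta}$ with $k^2\le1+1/(\kappa^2\Gamma)$. Then (14) gives $\mathcal E'\ge\mathcal E_G$, however large $\xi$ may be. In particular, the Gaussian extremal is optimal among linear flows. Any saving must come from higher harmonics.

## 5. Protocols that outperform an extremal

Throughout this section $d=1$, and $(q,p)$ is the flow of a regular extremal. We add a travelling wave during one time window and use two other windows to restore the final state.

Choose $e_0,e_1,e_2\in C_c^\infty(0,T)$ with disjoint supports and $\int e_0^2\,dt=2$. Choose a smooth function $\varphi(z)$ and a cut-off $\chi\in C_c^\infty(\mathbb R^2)$. Assume that the one-forms

$$\alpha_j=\int_0^Te_j\,\mathrm d\dot q\;dt,\qquad j=1,2,$$

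are linearly independent at each point of the support of $\chi$. For $\varepsilon,N>0$ set

$$\xi_0=\varepsilon\,\chi\,e_0\cos(t-N\varphi),\qquad \xi=\xi_0+f_1e_1+f_2e_2. \tag{16}$$

Here the smooth functions $f_j(z)$ vanish off the support of $\chi$ and solve the pointwise linear system

$$f_1\alpha_1+f_2\alpha_2=-\int_0^T\xi_0\,\mathrm d\dot q\;dt-\tfrac12\varepsilon^2N\chi^2\,\mathrm d\varphi. \tag{17}$$

**Proposition 5.1.** *Suppose that $\xi$ meets the positivity condition of Proposition 2.2. The resulting protocol has the same end states as the extremal, and*

$$\mathcal E'-\mathcal E=\int_0^T\|\dot\xi\|^2dt-\varepsilon^2N\int\chi^2\,B\varphi\;d\mu. \tag{18}$$

*Proof.* The three terms of $\xi$ have disjoint time supports, and $\int e_j\dot e_j\,dt=0$. Expanding the cosine and using $\int e_0^2\,dt=2$, we find

$$\int_0^T\dot\xi\,\mathrm d\xi\;dt=\int_0^T\dot\xi_0\,\mathrm d\xi_0\;dt=-\varepsilon^2N\chi^2\,\mathrm d\varphi=2\int_0^T\xi\,\mathrm d\dot q\;dt. \tag{19}$$

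The last equality is (17). Consequently the form

$$\int_0^T(\dot q'\,\mathrm dq'-\dot q\,\mathrm dq)\,dt=\mathrm d\!\int_0^T\dot q\,\xi\,dt-2\int_0^T\xi\,\mathrm d\dot q\;dt+\int_0^T\dot\xi\,\mathrm d\xi\;dt$$

is exact. So $\omega'=\omega$ at $t=T$, and the two flows agree at both ends.

By (7), and by (19) contracted with $B$,

$$2\int_0^T\dot q\,\dot\xi\,dt=2\int_0^T\xi\,B\dot q\;dt=-\varepsilon^2N\chi^2B\varphi .$$

Averaging over $\mu$ proves (18). ∎

**Proposition 5.2.** *For a regular extremal with $d=1$, exactly one of the following holds.*

1. *$B\equiv0$. Then $\mathcal E=\mathcal W^2/T$, and the extremal is a global minimum.*
2. *$B\not\equiv0$. Then there are protocols with the same end states and strictly smaller entropy production whose Hamiltonians converge to $H$, with all derivatives, uniformly on compact sets.*

*Proof.* If $B\equiv0$, then $\partial_pV=0$, $\dot q=-\partial_qV/2$ and $\ddot q=0$. Positions move at constant speed and solve a scalar differential equation. The final position is therefore an increasing function of the initial one. This is the optimal transport map on the line, so (2) is an equality.

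Now let $B\not\equiv0$. Take the initial coordinates as labels and put $w=\dot q(\cdot,0)$.

**First step.** We show that $\mathrm dw\wedge \mathrm d(Bw)$ is not identically zero. Suppose it is. Then $Bw$ is constant on each component $\Lambda$ of a regular level set of $w$. If the constant is non-zero, $B$ is everywhere transverse to $\Lambda$, so $\psi$ is strictly monotone along $\Lambda$. But $\Lambda$ is either closed or tends to infinity at both ends, so by (9) this is impossible. By Sard's theorem, regular level sets are dense in $\{\mathrm dw\ne0\}$. Hence $Bw\equiv0$.

By (9) and Sard's theorem, $B$ has a non-trivial closed streamline. Along it $w$ is constant, and (6) gives $BV=-(Bq)^2-2w\,Bq$. Integrating over one period shows that $Bq=0$ there. An embedded closed curve would then lie in a vertical line, which is impossible.

**Second step.** On the open set where $\mathrm dw\wedge \mathrm d(Bw)\neq0$, the field $B$ cannot vanish identically. Choose a point of this set where $B\ne0$. Since $\ddot q=-Bw$ at $t=0$, the covectors $\mathrm d\dot q$ at this point are independent at two suitable small positive times. Concentrate $e_1$ and $e_2$ near those times. Then $\alpha_1$ and $\alpha_2$ are independent near the point. Choose $\varphi$ and $\chi\not\equiv0$ so that this independence and $B\varphi>0$ hold on the support of $\chi$.

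By (16) and (17), $\int\|\dot\xi\|^2dt\le C(\varepsilon+\varepsilon^2N)^2$, with $C$ independent of $\varepsilon$ and $N$. Fix $N$ with $N\int\chi^2B\varphi\,d\mu>C$ and let $\varepsilon\to0$. For small $\varepsilon$ the positivity condition holds and (18) is negative. By (4), the new protocol depends smoothly on $\varepsilon$ and reduces to the extremal at $\varepsilon=0$. ∎

In particular, the Gaussian extremals (11) with $\kappa\ne0$ are not local minima.

## 6. Over-damped asymptotics

We consider Gaussian end states of the type used in [4, section 8]. They are centred, with independent coordinates. Each momentum has standard deviation $\lambda$ at both ends. The position $q_i$ has initial and final standard deviations

$$\sigma_{i,\mathrm o}>\sigma_{i,\mathrm f}>0. \tag{20}$$

For each degree of freedom, (12) is solved by

$$x(t)=\frac{\sigma_{\mathrm o}\sin\kappa(T-t)+\sigma_{\mathrm f}\sin\kappa t}{\sin\kappa T},\qquad \kappa\int_0^Tx^2dt=\lambda(\sigma_{\mathrm f}-\sigma_{\mathrm o}).$$

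For small $\lambda$, the implicit function theorem gives a root

$$\kappa=-\frac{3\lambda(\sigma_{\mathrm o}-\sigma_{\mathrm f})}{T(\sigma_{\mathrm o}^2+\sigma_{\mathrm o}\sigma_{\mathrm f}+\sigma_{\mathrm f}^2)}+O(\lambda^3).$$

The width $x$ is affine up to $O(\lambda^2)$, and $xs$ decreases from $\lambda\sigma_{\mathrm o}$ to $\lambda\sigma_{\mathrm f}$. Thus $s$ and $|\kappa|$ are both comparable to $\lambda$. By (13),

$$\mathcal E_G=\frac{\mathcal W^2}{T}+\frac{3\lambda^2}{T}\sum_i\frac{(\sigma_{i,\mathrm o}-\sigma_{i,\mathrm f})^2}{\sigma_{i,\mathrm o}^2+\sigma_{i,\mathrm o}\sigma_{i,\mathrm f}+\sigma_{i,\mathrm f}^2}+O(\lambda^4). \tag{21}$$

We measure the smoothness of a competitor through its position flow, which does not depend on the gauge. The labels are the initial coordinates divided by their standard deviations. For an integer $r\ge1$ define

$$|\xi|_r=\max_{1\le j\le r}\ \sup_{z,t}|\nabla_z^j\xi|,\qquad \mathcal E_r(L)=\inf\{\mathcal E':\ \text{competitors with }|\xi|_r\le L\}.$$

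**Proposition 6.1 (main result).** *Assume (20) and let $r\geq1$ be an integer. There are positive constants $c,C,\lambda_0$, depending only on $r$, $d$, $T$ and the position widths, such that for all $0<\lambda\le\lambda_0$ and all $L>0$,*

$$c\,\min\big(L^2\lambda^{2r},\lambda^2\big)\ \le\ \mathcal E_G-\mathcal E_r(L)\ \le\ C\,\min\big(L^2\lambda^{2r},\lambda^2\big). \tag{22}$$

*Proof.* We first bound the saving and then realize it.

**First step.** The bound $C\lambda^2$ follows from (2) and (21). For the other bound, note that

$$|K^j\xi|\le C\lambda^j(1+|z|)^j\,|\xi|_r,\qquad 1\le j\le r .$$

Expand $\xi_i$ in a Fourier series in the $d$ polar angles of the label. On each harmonic $K^2$ acts as $-k^2$ for some real $k$, and

$$\Gamma_i^{-1}-k^2\ge-\Gamma_i^{\,r-1}k^{2r}.$$

Proposition 4.1 therefore gives

$$\mathcal E'\ \ge\ \mathcal E_G-\sum_i\Gamma_i^{\,r-1}\int\|K^r\xi_i\|^2d\gamma_i. \tag{23}$$

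The ratios $s_i/|\kappa_i|$ stay bounded as $\lambda\to0$. So do $\Gamma_i$ and the mass of $\gamma_i$. The sum in (23) is thus at most $CL^2\lambda^{2r}$.

**Second step.** We perturb one degree of freedom and leave the others unchanged, so we may take $d=1$. We apply Proposition 5.1 with $\varphi=u$ and a fixed $\chi\not\equiv0$ supported in $\{v<0\}$. Since $Bu=2\kappa v$,

$$\int\chi^2B\varphi\,d\mu\ge c_*\lambda,\qquad c_*>0 .$$

Fix $e_0,e_1,e_2$ supported in disjoint intervals. Take $e_1,e_2$ to be probability densities, with means $t_1\ne t_2$.

The forms $\alpha_1$ and $\alpha_2$ become parallel as $\lambda\to0$. To obtain uniform estimates, we solve (17) in the basis $(\mathrm du,\kappa\,\mathrm dv)$. Put $h=(\sigma_{\mathrm f}-\sigma_{\mathrm o})/T\neq0$. By (11),

$$\mathrm d\dot q=\big[h+O(\lambda^2)\big]\,\mathrm du-\big[\sigma_{\mathrm o}+2ht+O(\lambda^2)\big]\,\kappa\,\mathrm dv ,$$

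with coefficients independent of the label. In this basis the matrix of $(\alpha_1,\alpha_2)$ is bounded, and its determinant tends to $2h^2(t_1-t_2)\ne0$. Both $\mathrm d\dot q$ and $\mathrm d\varphi=\mathrm du$ have bounded components. Hence

$$\xi=\varepsilon\chi\,\big[g_1(t)\cos Nu+g_2(t)\sin Nu\big]+\varepsilon^2N\chi^2g_3(t),$$

where the $g_j$ are bounded in $C^1$ uniformly in $\lambda$, $\varepsilon$ and $N$. When $\varepsilon N\le1\le N$, it follows that

$$|\partial_u^j\partial_v^l\xi|+|\partial_u^j\partial_v^l\dot\xi|\le C_{jl}\,\varepsilon N^j. \tag{24}$$

The right side of (18) is then at most $\varepsilon^2(C_*-c_*N\lambda)$, with $C_*$ independent of $\lambda$, $\varepsilon$ and $N$. We choose $N=(C_*+1)/(c_*\lambda)$, so that it is at most $-\varepsilon^2$.

**Third step.** We check the positivity condition. The form $\omega=xs\,\mathrm du\wedge \mathrm dv$ has size comparable to $\lambda$. The $u$-derivatives of $q$, $\dot q$ and $p$ are $O(1)$, and their $v$-derivatives are $O(\lambda)$. By (24), each of

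$$\mathrm d\xi\wedge \mathrm dp,\qquad \mathrm d\dot\xi\wedge \mathrm dq,\qquad \mathrm d\dot q\wedge \mathrm d\xi,\qquad \mathrm d\dot\xi\wedge \mathrm d\xi$$

is $O(\varepsilon N\lambda+\varepsilon+\varepsilon^2N)=O(\varepsilon)$. So $\mathrm dq'\wedge \mathrm dp$ and $\omega'$ differ from $\omega$ by $O(\varepsilon)$. Positivity and $\varepsilon N\le1$ both hold once $\varepsilon\le\delta\lambda$, for a small fixed $\delta>0$.

Finally, (24) gives $|\xi|_r\le C\varepsilon\lambda^{-r}$. After decreasing $\delta$, the choice $\varepsilon=\delta\min(L\lambda^r,\lambda)$ yields a competitor with $|\xi|_r\le L$ that saves at least $\varepsilon^2$. ∎

We add four remarks.

1. If $|\xi|_r$ stays bounded as $\lambda\to0$ for every $r$, the saving is smaller than every power of $\lambda$. For such families of protocols, the Gaussian value of [4] is optimal to all orders.
2. With one bounded derivative, a fixed fraction of the $\lambda^2$ term in (21) can be removed. With two, that term is already exact.
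3. There is a simple sufficient condition on the control. Write the field $a$ in the variables $(q,p/\lambda)$. If its derivatives of orders $1$ to $r$ are bounded uniformly in $\lambda$, Gronwall's inequality bounds $|\xi|_r$.
4. If all position widths increase, (22) holds by time reversal, with labels attached to the final state. For $d=1$ this covers every pair of unequal widths.

## 7. Resonant extremals

The wave equation also produces extremals that differ by more than a gauge transformation. Take $d=1$ and the linear flow (11) of section 6. Replace the Gaussian label measure by a smooth positive rotation-invariant $\mu$ with Gaussian tails, whose density is constant on the unit disc. The linear flow remains an extremal.

**Proposition 7.1.** *There is a sequence $\lambda\to0$ with the following property. For each of its terms, arbitrarily small smooth deformations of the two end states of this flow are joined by uncountably many extremals. No two of them are related by a gauge transformation.*

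*Proof.* **First step.** Consider the eigenvalue problem

$$-\ddot g=\varpi^2g,\qquad \dot g=\frac{\dot x}{x}\,g\quad\text{at }t=0,T .$$

Its ground state is $x>0$, with eigenvalue $\kappa^2$. Its second eigenvalue is continuous in $\lambda$ and has a positive limit as $\lambda\to0$. Along a sequence $\lambda\to0$, this eigenvalue therefore equals $n^2\kappa^2$ for an integer $n\ge2$. Normalize the eigenfunction by $\int g^2dt=\int x^2dt$.

Let $(\rho,\theta)$ be polar coordinates of the label and $\vartheta=\theta+\kappa t$. For a small smooth $f(\rho)$ supported in $[1/2,1]$, set

$$q'=x\sqrt{\rho^2-n^2f^2}\,\cos\vartheta+g\,f\sin n\vartheta .$$

This solves (7) with $B=-2\kappa\partial_\theta$. Complete it to a protocol by Proposition 2.2.

At $t=0$ and $t=T$ we have $Bq'+2\dot q'=2(\dot x/x)q'$. At these times $\nu$ is thus closed exactly when $\omega'$ is rotation-invariant. This holds at $t=0$, so the protocol is an extremal by Proposition 3.1. Then $\nu$ is also closed at $t=T$, and $\omega'$ is rotation-invariant there. Moreover, on the circle of radius $\rho$,

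$$\int_0^T\!dt\oint\dot q'\,\mathrm dq'=\pi\kappa\int_0^T\big[(\rho^2-n^2f^2)x^2+n^2f^2g^2\big]dt=\pi\kappa\rho^2\int_0^Tx^2dt ,$$

independently of $f$. By Stokes' theorem, $\omega'=\omega$ at $t=T$.

**Second step.** Take $f=\sum_j\pm f_j$, where the $f_j$ are non-zero, have disjoint supports, and decay fast enough for the sum to be small and smooth. We claim that the end states do not depend on the signs.

At $t=0,T$, the map $(q',p')$ has constant Jacobian $xs$. By (4), its restriction to the exterior of the unit disc is determined by the distribution of $q'$ under the area measure on the disc. Changing the sign of $f$ on a circle amounts to $\vartheta\mapsto-\vartheta$, which preserves this distribution. So the map outside the disc does not depend on the signs, and neither does the image of the disc. The density is constant on that image, which proves the claim.

**Third step.** At $t=0$, regarding $\rho$ as a function on phase space,

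$$\partial_pA=\frac{\dot x}{x}\,q'+\kappa\,\partial_\theta q',\qquad \partial_\theta q'=-xs\,\partial_p(\rho^2/2).$$

The function $\rho$ is known for very negative $p$. So $\partial_pA(\cdot,0)$ determines $\rho$, and hence the field $\partial_\theta$. It thereby determines $q'(\rho,\theta,0)$ up to a shift of $\theta$ on each circle. The first harmonic fixes the shift. The $n$-th then gives $f$, because $g(0)\ne0$.

A gauge transformation that preserves the initial state vanishes at $t=0$, and so leaves $\partial_pA(\cdot,0)$ unchanged. Different sign sequences therefore give inequivalent extremals. ∎

These end states are not Maxwellian in the momentum. The example concerns small positive $\lambda$, and does not contradict the leading-order analysis of [4, section 8].

## 8. Discussion

The variational claim of [4] fails as stated but survives in a quantitative form. For one degree of freedom, a regular extremal is not a local minimum unless it attains the transport bound. For the Gaussian transitions of section 6, however, any saving requires oscillations of the flow at wavenumbers of order $1/\lambda$ or higher. A bound on $r$ derivatives limits their amplitude to order $\lambda^r$ and the saving to order $\lambda^{2r}$. Proposition 6.1 shows that this exponent cannot be improved.

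We have not proved (22) for general non-Gaussian states, for correlated Gaussian states, or for transitions that compress some coordinates and expand others. In the last case the boundary term in (15) is no longer convex in the momentum deviation. Proposition 3.1 is specific to $d=1$: its proof uses the vanishing of integrable, divergence-free vertical fields, which fails in higher dimension. Finally, our competitors use the full freedom to choose the Hamiltonian, so the construction does not apply to control by a mechanical potential alone.
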